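\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\title[Exponential Utility with Nonlinear Price Impact]{Long-Horizon Exponential Utility for Mean-Reverting Diffusions with Nonlinear Price Impact}
\author{Claude}
\date{Autonomous unpublished manuscript}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\CE}{\mathrm{CE}}
\newcommand{\br}[1]{\langle #1\rangle}

\begin{document}

\begin{abstract}
We consider exponential utility maximization with temporary price impact. The price is a scalar diffusion with unit volatility whose drift has polynomial growth and reverts at least linearly. The trading cost belongs to a convex class that contains every superlinear power. We show that the certainty equivalent grows linearly in the horizon, at a rate given by the minimum of a one-parameter family of principal eigenvalues. We determine exactly when the next term is logarithmic. In those cases we find the certainty equivalent up to a bounded error, together with a feedback strategy that attains it. The results hold for every initial position, with or without terminal liquidation.
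\end{abstract}

\keywords{Exponential utility, nonlinear price impact, mean reversion, principal eigenvalue, logarithmic correction.}

\maketitle

\section{Introduction and the Main Result}\label{sec:1}

Consider a market with a bank account that pays no interest and one risky asset whose price solves
\begin{equation}\label{model}
dS_t=b(S_t)\,dt+dW_t,\qquad S_0\in\R .
\end{equation}
Here $W$ is a standard Brownian motion, and $(\mathcal F_t)$ is its augmented filtration. Write $\br s:=\sqrt{1+s^2}$. The drift $b$ is locally Lipschitz and, for some $c,C,N>0$,
\begin{equation}\label{A1}
|b(s)|\le C\br s^N,\qquad s\,b(s)\le C-cs^2 .
\end{equation}
This covers the Ornstein--Uhlenbeck drift $\mu-s$ and the drifts $-\alpha\,\mathrm{sgn}(s)|s|^\beta$, $\alpha>0$, $\beta\ge1$, of Guasoni, Nagy and R\'asonyi \cite{GNR}.

Changing the position $\Phi_t$ at the rate $\phi_t=\dot\Phi_t$ costs $G(\phi_t)$ per unit of time, where $G:\R\to[0,\infty)$ is convex and $G(0)=0$. We assume that $H(y):=\sup_{\phi}\{\phi y-G(\phi)\}$ is finite and differentiable and that, for some $\gamma\in(0,1)$ and all $y,y'$ with $|y-y'|\le1$,
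\begin{equation}\label{A2}
\begin{gathered}
H(y)\le C\br y^N,\qquad |H'(y)|\le C(1+H(y)),\\
|H'(y)-H'(y')|\le C\br y^N|y-y'|^\gamma .
\end{gathered}
\end{equation}
Every cost $G(\phi)=|\phi|^p/(p\delta)$ with $p>1$ and market depth $\delta>0$ qualifies. The linear impact of \cite{AC} is the case $p=2$, and square-root impact is the case $p=3/2$.

A strategy is a progressively measurable $\phi$ with $\int_0^TG(\phi_t)dt<\infty$ a.s. Its profit is
$$
V_T^{\Phi_0,\phi}:=\Phi_0(S_T-S_0)+\int_0^T\big(\phi_t(S_T-S_t)-G(\phi_t)\big)dt .
$$
We study the optimal certainty equivalent
$$
\CE(T):=\sup_\phi\Big\{-\log\E\big[\exp\big(-V_T^{\Phi_0,\phi}\big)\big]\Big\}.
$$
Let $\CE_0(T)\le\CE(T)$ be the same supremum under the liquidation constraint $\Phi_T=0$. Any other absolute risk aversion reduces to this one by rescaling $G$ and the position.

Our starting point is Theorem 1.1 of Dolinsky \cite{D25}. It gives the optimal strategy and the value in closed form for an Ornstein--Uhlenbeck price, linear impact, $\Phi_0=0$ and no liquidation constraint, and it implies $\CE(T)/T\to(\sqrt{1+\delta}-1)/2$. Earlier, Bergault, Drissi and Gu\'eant \cite{BDG} solved the multivariate Ornstein--Uhlenbeck problem with linear impact and a quadratic terminal penalty through a matrix Riccati equation. Both solutions depend on the linear-quadratic Gaussian structure. Nonlinear mean reversion is studied without frictions in \cite{GNR,HR}, and nonlinear impact is studied in the limit of small costs in \cite{BCE,CHM}. Linear growth with a logarithmic correction was recently found in \cite{D26} for a frictionless Ornstein--Uhlenbeck market with delayed information. Here both the drift and the impact may be nonlinear, and the cost need not be small.

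To state the result, put $L:=\frac12\partial_s^2+b\,\partial_s$ and $\varrho(s):=\exp(2\int_0^sb)$. For $m\in\R$ let
\begin{equation}\label{lambda}
\lambda(m):=\inf\Big\{\int_\R\Big(\tfrac12g'(s)^2+H(m-s)g(s)^2\Big)\varrho(s)ds:\ \int_\R g^2\varrho\,ds=1\Big\}.
\end{equation}
This is the principal eigenvalue of $-L+H(m-\cdot)$. Let $\psi(\cdot,m)>0$ be its eigenfunction, normalized by $\psi(0,m)=1$. Let $\pi_m$ be the probability density proportional to $\psi(\cdot,m)^2\varrho$, and set
$$
D(m):=\frac12\int_\R\big(\partial_s\partial_m\log\psi(s,m)\big)^2\pi_m(s)ds .
$$
Lemma \ref{lem:ground} shows that $D>0$, that $\lambda\in C^2$, and that $\lambda(m)\to\infty$ as $|m|\to\infty$. Put $\lambda_*:=\min\lambda$. A global minimizer $m$ of $\lambda$ is called \emph{nondegenerate} if $\lambda''(m)>0$, and we then set
$$
\kappa(m):=D(m)/\lambda''(m).
$$
Below, ``minimizer'' always means global minimizer.

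\begin{thm}\label{thm:main}
Assume \eqref{A1} and \eqref{A2}, and fix $S_0,\Phi_0\in\R$. The following statements hold as $T\to\infty$, and they also hold with $\CE_0$ in place of $\CE$.
\begin{enumerate}[(i)]
\item In all cases, $\lambda_*T-O(\sqrt T)\le\CE(T)\le\lambda_*T+O(1)$.
\item If $\lambda$ has exactly one minimizer $m_*$ and it is nondegenerate, then
$$
\CE(T)=\lambda_*T-\kappa(m_*)\log T+O(1).
$$
\item If $\lambda$ has exactly two minimizers $m_1<m_2$ and both are nondegenerate, then, with $\kappa_i:=\kappa(m_i)$ and $\bar\kappa:=\max(\kappa_1,\kappa_2)$,
$$
\CE(T)=\lambda_*T-3\bar\kappa\log T+2\bar\kappa\,\mathbf 1_{\{\kappa_1\ne\kappa_2\}}\log\log T+O(1).
$$
\item In every other case there is $\theta>0$ such that $\CE(T)\le\lambda_*T-T^\theta$ for all large $T$.
\end{enumerate}
In cases (ii) and (iii) there are constants $\rho,\tau_0,B>0$, independent of $T$, for which the following strategy attains $\CE(T)$ up to $O(1)$. Trade at the rate
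\begin{equation}\label{strategy}
\phi_t=H'\big(m(T-t,\Phi_t)-S_t\big)
\end{equation}
until $|\Phi_t|=\rho(T-t)$ or $T-t=\tau_0$, and then liquidate at a constant rate over the remaining time. In case (ii),
\begin{equation}\label{reservation}
m(\tau,x)=m_*-\frac{x}{\tau}\Big(\frac1{\lambda''(m_*)}+B\Big|\frac x\tau\Big|^\gamma\Big).
\end{equation}
In case (iii), $m=\partial_xF$, where $F$ is the lower barrier of Lemma \ref{lem:barrier}.
\end{thm}

Both logarithmic regimes occur in standard models.

\begin{prop}\label{prop:ex}
\begin{enumerate}[(a)]
\item If $b(s)=\mu-s$, then case (ii) holds for every cost satisfying \eqref{A2}. If $G$ is even, then $m_*=\mu$.
\item If $G(\phi)=\phi^2/(2\delta)$ and $b$ satisfies \eqref{A1}, then case (ii) holds for all sufficiently small $\delta$.
\item If $G(\phi)=\phi^2/(2\delta)$ and $b(s)=-\alpha\,\mathrm{sgn}(s)|s|^\beta$ with $\alpha>0$ and $\beta>1$, then case (iii) holds for all sufficiently large $\delta$, with $m_1=-m_2$ and $\kappa_1=\kappa_2$. Moreover, $m_2\to\big(\frac{\beta-1}{2\alpha}\big)^{1/(\beta+1)}$ as $\delta\to\infty$.
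\end{enumerate}
\end{prop}

We comment on the financial meaning of these results. In \eqref{strategy}, $m$ is a reservation price. The investor buys below it, sells above it, and lowers it slowly as her inventory grows. The expansions in (ii) and (iii) are the same for $\CE$ and $\CE_0$, so in these cases the liquidation constraint costs a bounded amount however long the horizon is.

For linear impact, formula \eqref{second} below gives $\lambda''=\delta-2D$. Hence the eigenvalue alone determines the correction:
$$
\kappa=\frac12\Big(\frac{\delta}{\lambda''}-1\Big).
$$
In the model of \cite{D25} we have $\lambda(m)=\frac{\sqrt{1+\delta}-1}2+\frac{\delta(m-\mu)^2}{2(1+\delta)}$, and therefore
$$
\CE(T)=\frac{\sqrt{1+\delta}-1}{2}\,T-\frac\delta2\log T+O(1).
$$
This agrees with the closed form of \cite{D25}, which has the form $\frac12\int_0^T\mathcal V(t)dt+O(1)$ with $\mathcal V(t)=\sqrt{1+\delta}-1-\delta/t+O(t^{-2})$.

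Parts (b) and (c) of Proposition \ref{prop:ex} show a change of regime that the Ornstein--Uhlenbeck model does not have. Take a drift as in (c) and linear impact. In a shallow market the long-run reservation price is the mean $0$. In a deep market it splits into two values, a low one for long positions and a high one for short positions, and the coefficient of $\log T$ is $3\kappa$ in place of $\kappa$.

We close the section with two remarks, on the method and on the scope of the theorem.

\begin{remark}
The proof compares the control problem with the equation
\begin{equation}\label{effective}
F_\tau=\lambda(F_x)+D(F_x)F_{xx}
\end{equation}
in the remaining time $\tau$ and the inventory $x$. Formally, near a nondegenerate minimizer $m$, the substitution $F=\lambda_*\tau+mx+2\kappa\log Z$ turns \eqref{effective} into a heat equation, whose kernel decays like $\tau^{-1/2}$. A second minimizer acts as an absorbing boundary and changes the decay to $\tau^{-3/2}$. The same mechanism produces Bramson's correction \cite{Br}, and our barriers are in the spirit of its proof in \cite{HNRR}. Logarithmic shifts of shocks for Burgers-type equations appear in \cite{HS}. The passage from \eqref{effective} to the control problem is a quantitative form of the perturbed test function method \cite{Ev}. Principal eigenvalues are a classical tool in long-run investment \cite{FS}, and the conjugate $H$ is central to the duality theory of \cite{GR}. Nearly constant long-horizon quotes were observed for limit orders in \cite{APRY}. The proofs below do not rely on results from these papers.
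\end{remark}

\begin{remark}
Theorem \ref{thm:main} is asymptotic in $T$. For the model of \cite{D25}, the closed form given there remains the more precise statement. We do not identify the bounded term in (ii) and (iii), or the exact order of the correction in (iv). Sublinear mean reversion and prices with a trend are not covered by \eqref{A1}.
\end{remark}

\section{Proof of Theorem \ref{thm:main}}\label{sec:2}

We first show that slowly varying sub- and supersolutions of \eqref{effective} bound the certainty equivalent. We then construct such functions. The facts about ordinary differential equations that we use are proved in Section \ref{sec:3}.

Fix a compact interval $K$ and a set $\mathcal M\subset K$ of one or two minimizers of $\lambda$, and let $d(m):=\mathrm{dist}(m,\mathcal M)$. We write $O_*(\varepsilon)$ for a quantity bounded by $C\varepsilon\br s^N$, uniformly in $m\in K$. Until the end of the proof of Lemma \ref{lem:upper}, the constants $C,N$ depend only on $b,G,K,\mathcal M$. Constants $C'$ may also depend on the barriers and on $S_0,\Phi_0$, but not on $T$ or the strategy.

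Put $u:=-\log\psi$, $v:=\partial_mu$, $b_m:=b-u_s$ and $L_m:=\frac12\partial_s^2+b_m\partial_s$. By Lemma \ref{lem:ground},
\begin{equation}\label{cell}
Lu-\tfrac12u_s^2+H(m-s)=\lambda(m),\qquad L_mv=\lambda'(m)-H'(m-s).
\end{equation}
For $m\in\mathcal M$ we have $\lambda'(m)=0$, so integration by parts gives
$$
\int H'(m-s)\,v\,\pi_m=-\int v\,(L_mv)\,\pi_m=D(m).
$$
For these $m$, Lemma \ref{lem:poisson} therefore provides $\chi(\cdot,m)$, of polynomial growth together with two derivatives, such that $L_m\chi+H'(m-s)v=D(m)$. Extend $\chi$ to an affine function of $m$. By the H\"older estimates of Lemma \ref{lem:ground},
\begin{equation}\label{corrector}
L_m\chi+H'(m-s)v-D(m)=O_*\big(d(m)^\gamma\big).
\end{equation}

Let $X_t:=-\int_0^t(\phi_rS_r+G(\phi_r))dr$ be the cash flow, so that
$$
V_T^{\Phi_0,\phi}=X_T+\Phi_TS_T-\Phi_0S_0 .
$$
Put $\Gamma(s):=e^{a\br s}$, where $a$ is large and depends only on $b$. By \eqref{A1} and Lemma \ref{lem:ground}(a),
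\begin{equation}\label{lyap}
L\Gamma\le(C-|s|)\Gamma,\qquad L_m\Gamma\le(C-|s|)\Gamma .
\end{equation}
The first inequality makes $\Gamma(S_t)\exp(\int_0^t(|S_r|-C)dr)$ a supermartingale. Hence, if $S$ starts at $s$ and we trade at a constant rate in $[-1,1]$, then
\begin{equation}\label{constrate}
\E_s\big[e^{-X_\tau}\big]\le e^{C_0\tau}\Gamma(s),\qquad\tau\ge0,
\end{equation}
where $C_0$ depends only on $b$ and $G$.

Let $\eta_0\in(0,\frac12)$ and $\tau_0\ge1$. Let $\mathcal O\subset[\tau_0,\infty)\times\R$ be a closed set whose $\tau$-sections are intervals. A $C^2$ function $F(\tau,x)$ is an \emph{upper} (\emph{lower}) \emph{barrier} on $\mathcal O$ if $m:=F_x\in K$ and there are $C^1$ functions $k,\eta$ such that, on $\mathcal O$,
\begin{gather}
\mathcal E:=|F_{xx}-k|+|k|d(m)^\gamma+|k|^{1+\gamma}+|F_{x\tau}|+|k_x|+|k_\tau|\le\eta,\label{B1}\\
\tau^{-2}\le\eta\le\eta_0,\qquad|\eta_x|+|\eta_\tau|\le\eta^{5/4},\label{B2}\\
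\pm\mathcal R\ge\eta/\eta_0,\qquad\text{where }\mathcal R:=F_\tau-\lambda(m)-D(m)k.\label{B3}
\end{gather}
Upper signs always refer to upper barriers. The next two lemmas hold once $\eta_0$ is small enough in terms of $b,G,K,\mathcal M$, and we fix such an $\eta_0$. In their proofs $u,v,\psi,\chi$ are evaluated at $(s,F_x(\tau,x))$, and $H,H'$ without an argument are evaluated at $m-s$.

\begin{lem}\label{lem:lower}
Let $0<\rho\le1$, and let $F$ be a lower barrier on $\{\tau\ge\tau_0,\ |x|\le\rho\tau\}$. Suppose that $F$ is concave in $x$ and that $F\le-(C_0+1)\tau$ when $|x|=\rho\tau$. Then, for large $T$, the strategy of Theorem \ref{thm:main} with $m=F_x$ satisfies $\Phi_T=0$ and
$$
-\log\E\big[\exp\big(-V_T^{\Phi_0,\phi}\big)\big]\ge F(T,\Phi_0)-C'.
$$
\end{lem}

\begin{proof}
The right-hand side of \eqref{strategy} is continuous, and nonincreasing in $\Phi_t$. So the equation has a unique solution, which is adapted, up to the time $\sigma$ at which liquidation starts. Set
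$$
\Psi:=\psi\,(1-k\chi)+\eta\Gamma .
$$
By Lemma \ref{lem:ground}(a), $\psi$ is bounded, and it is bounded away from zero on compact sets. We claim that
\begin{equation}\label{Psi}
\Psi\ge\tfrac12(\psi+\eta\Gamma).
\end{equation}
This is clear where $|k\chi|\le\frac12$. Elsewhere $|s|$ is large, because $\eta_0$ is small, and then $\psi|k\chi|\le C|k\chi|^{1+\gamma}=O_*(\eta)\le\frac12\eta\Gamma$.

Consider $Z_t:=e^{-X_t-F}\Psi$, evaluated at $(\tau,s,x)=(T-t,S_t,\Phi_t)$. For $t<\sigma$ we have $d(X+F)=(H-F_\tau)dt$. Hence the drift of $Z$ is $e^{-X-F}\mathcal D$, where
$$
\mathcal D=(L-H+\lambda+Dk+\mathcal R)\Psi+H'\Psi_x-\Psi_\tau .
$$
Using $(L-H+\lambda)(\psi g)=\psi L_mg$, $\partial_m\psi=-v\psi$ and \eqref{B1}, we obtain
\begin{align*}
\mathcal D={}&\mathcal R\Psi-k\psi\,(L_m\chi+H'v-D)+O_*(\eta)\\
&+\eta\,(L-H+\lambda+Dk)\Gamma+(H'\eta_x-\eta_\tau)\Gamma .
\end{align*}
The second term is $O_*(\eta)$ by \eqref{corrector} and \eqref{B1}. By \eqref{A2} and \eqref{B2}, $|H'\eta_x-\eta_\tau|\le\eta(1+H)$. Therefore \eqref{lyap} gives
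$$
\mathcal D\le\mathcal R\Psi+\eta\big[C\br s^N+(C-|s|)\Gamma\big]\le\mathcal R\Psi+C\eta\psi\le0 .
$$
The middle inequality holds because the bracket is negative outside a compact set. The last one follows from \eqref{B3} and \eqref{Psi}.

Thus $Z_{\cdot\wedge\sigma}$ is a positive supermartingale. With $\tau=T-\sigma$, the bounds \eqref{constrate}, \eqref{Psi} and $\eta\ge\tau^{-2}$ yield
$$
\E\big[e^{-X_T}\,\big|\,\mathcal F_\sigma\big]\le e^{-X_\sigma+C_0\tau}\Gamma(S_\sigma)\le2\tau^2e^{C_0\tau+F(\tau,\Phi_\sigma)}Z_\sigma\le C'Z_\sigma ,
$$
since either $|\Phi_\sigma|=\rho\tau$ or $\tau=\tau_0$. As $Z_0\le C'e^{-F(T,\Phi_0)}$, the lemma follows.
\end{proof}

For the upper bound we need to glue several barriers. Boundaries and interiors are taken relative to $[\tau_0,\infty)\times\R$.

\begin{lem}\label{lem:upper}
Let $F_j$ be finitely many upper barriers, with functions $k_j,\eta_j$, on sets $\mathcal O_j$ that cover $[\tau_0,\infty)\times\R$. Suppose that every boundary point of each $\mathcal O_j$ lies in the interior of some $\mathcal O_l$ and satisfies $F_l<F_j-\eta_j^{-1/4}$. Then $\CE(T)\le F_j(T,\Phi_0)+C'$ whenever $(T,\Phi_0)\in\mathcal O_j$.
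\end{lem}

\begin{proof}
\emph{Step 1: the last $\tau_0$ units of time.} Let $t_0:=T-\tau_0$ and $R:=\max_{m\in K}|m|$. Every strategy satisfies
$$
X_T+\Phi_TS_T\le X_{t_0}+\Phi_{t_0}S_T+\int_{t_0}^TH(S_T-S_t)dt .
$$
By the Markov property,
\begin{equation}\label{markov}
\E\big[e^{-X_T-\Phi_TS_T}\big]\ge\E\big[e^{-X_{t_0}-\bar w(S_{t_0},\Phi_{t_0})}\big],
\end{equation}
where $\bar w(s,x):=-\log\E_s\exp\big(-xS_{\tau_0}-\int_0^{\tau_0}H(S_{\tau_0}-S_t)dt\big)$. Let $\mathbb Q$ be the law under which $S$ is a Brownian motion started at $s$ with the constant drift $\ell:=(-R\,\mathrm{sgn}(x)-s)/\tau_0$. Girsanov's theorem and Jensen's inequality give
\begin{align}
\bar w(s,x)&\le\E_{\mathbb Q}\Big[xS_{\tau_0}+\int_0^{\tau_0}\Big(H(S_{\tau_0}-S_t)+\tfrac12(\ell-b(S_t))^2\Big)dt\Big]\nonumber\\
&\le-R|x|+C'\br s^{N_0},\label{terminal}
\end{align}
where $N_0$ depends only on $b$ and $G$.

\emph{Step 2: one barrier.} For a function $w(\tau,s,x)$ write
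$$
\mathcal Nw:=-w_\tau+Lw-\tfrac12w_s^2+H(w_x-s).
$$
Let $F$ be an upper barrier, and set
$$
I:=u+k\chi+\eta\Gamma,\qquad\Theta(s):=n'+\br s^n .
$$
By \eqref{B3}, $F_\tau\ge-C$. We may therefore fix $n>N_0$ so large that $\mathcal N(F+\Theta)\le0$ for $|s|\ge C$. We then fix $n'$ so large that $I<\Theta$ for the remaining $s$. Both choices depend only on $b,G,K,\mathcal M$. Thus $\mathcal N(F+\Theta)\le0$ wherever $\Theta\le I$.

Now consider a point where $I\le\Theta$. There $\eta\Gamma=O_*(1)$, and so $\br s\le C\log(1/\eta)$. It follows that, for any fixed $\varepsilon>0$, a quantity $O_*(\eta^\varepsilon)$ is as small as we wish at such points once $\eta_0$ is small. In particular $\Theta-I\le\eta^{-1/4}$. Hence, at all points,
\begin{equation}\label{sandwich}
\Theta-\eta^{-1/4}\le\min(I,\Theta)\le\Theta .
\end{equation}
By \eqref{B1} and \eqref{B2}, both $I_\tau$ and $I_x-kv$ are $O_*(\eta+\eta^{5/4}\Gamma)$. Where $I\le\Theta$, both $kv$ and $I_x-kv$ are small, so \eqref{A2} and \eqref{B1} give
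$$
H(m-s+I_x)=H+kH'v+O_*(\eta+\eta^{5/4}\Gamma).
$$
Moreover, by \eqref{cell},
$$
LI-\tfrac12I_s^2=\lambda-H+L_m(I-u)-\tfrac12(I_s-u_s)^2\le\lambda-H+kL_m\chi+\eta L_m\Gamma .
$$
Combining these with \eqref{corrector}, \eqref{lyap} and \eqref{B3}, we find that wherever $I\le\Theta$,
$$
\mathcal N(F+I)\le-\mathcal R+\eta\big(L_m\Gamma+\Gamma+C\br s^N\big)\le-\mathcal R+C\eta\le0 .
$$

\emph{Step 3: verification.} Let $w$ be the minimum of $F_j+\min(I_j,\Theta)$ over all $j$ with $(\tau,x)\in\mathcal O_j$. By \eqref{sandwich} and the hypothesis, the index $j$ does not attain this minimum near the boundary of $\mathcal O_j$, for any $s$. So, locally in $(\tau,x)$, $w$ is the minimum of finitely many functions that are $C^1$ in $(\tau,x)$ and $C^2$ in $s$. Each of them satisfies $\mathcal N\le0$ wherever it equals $w$.

Fix a strategy and apply the It\^o--Tanaka formula. The local time terms of a minimum are nonincreasing, and $\phi\,(w_x-s)-G(\phi)\le H(w_x-s)$. Hence
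\begin{equation}\label{ito}
X_{t_0}+w(\tau_0,S_{t_0},\Phi_{t_0})\le w(T,S_0,\Phi_0)+\int_0^{t_0}\zeta_t\,dW_t+\frac12\int_0^{t_0}\zeta_t^2dt,
\end{equation}
where $\zeta_t$ is the $s$-derivative of a function that attains the minimum at time $t$.

Since $\eta_j\ge T^{-2}$, there is $R_T$ such that $\zeta_t=\Theta'(S_t)$ when $|S_t|\ge R_T$, and $\zeta$ is bounded when $|S_t|\le R_T$. So $S_t(b(S_t)-\zeta_t)$ is bounded above. Stop the stochastic exponential of $-\int\zeta\,dW$ when $|S|$ reaches a level $M$, and use it as a density. Under the new measure the stopped price has a second moment bounded uniformly in $M$. The probability of reaching $M$ before $t_0$ is thus $O(M^{-2})$. Letting $M\to\infty$ shows that the unstopped exponential has expectation one. Now \eqref{ito} gives
$$
\E\big[e^{-X_{t_0}-w(\tau_0,S_{t_0},\Phi_{t_0})}\big]\ge e^{-w(T,S_0,\Phi_0)}\ge e^{-F_j(T,\Phi_0)-\Theta(S_0)} .
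$$
Finally, \eqref{sandwich} and $|\partial_xF_j|\le R$ imply $w(\tau_0,s,x)\ge-R|x|+\Theta(s)-C'$. By \eqref{terminal}, $\bar w\le w(\tau_0,\cdot,\cdot)+C'$, and \eqref{markov} completes the proof.
\end{proof}

We next build barriers for cases (ii) and (iii). Let $\mathcal M$ be the set of all minimizers. In case (ii) put $m_1=m_2=m_*$. Write $\Lambda_i:=\lambda''(m_i)$ and $\kappa_i:=\kappa(m_i)$. The barriers have the form
\begin{equation}\label{F}
\begin{gathered}
F(\tau,x):=\lambda_*\tau+P(y)-\tau f(z)-\nu\log\tau\mp A\tau^{-\gamma/2},\\
y:=x-\xi\log\tau,\qquad z:=y/\tau,\qquad k:=P''(y)-\frac1{\Lambda_i\tau}.
\end{gathered}
\end{equation}

The function $f$ describes inventories of order $\tau$. With $\hat z:=|z|/\br z$, it satisfies $f(0)=0$ and
\begin{equation}\label{outer}
\begin{gathered}
|f'|+|zf''|\le C\hat z,\qquad|f''-1/\Lambda_i|\le C\hat z^\gamma,\\
\pm\big[zf'-f-\lambda(m_i-f')+\lambda_*\big]\ge c\,\hat z^{2+\gamma}.
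\end{gathered}
\end{equation}
Lemma \ref{lem:outer} provides such functions. The upper ones, one for each $i$, are defined on $\R$. The lower one is convex and defined on $[-2\rho,2\rho]$, with $i=1$ for $z\ge0$ and $i=2$ for $z<0$. We take its parameter $B$ so large that
\begin{equation}\label{Blarge}
\min\{f(\rho/2),f(-\rho/2)\}\ge\lambda_*+\max_i|m_i|+C_0+2 .
\end{equation}
We now fix $K:=[m_1-R_f-2,\,m_2+R_f+2]$, where $R_f$ bounds $|f'|$ for all these functions. This fixes $\eta_0$.

The function $P$ describes the passage from one minimizer to the other. In case (ii) we take $P(y)=m_*y$, $\eta_P=0$, $\xi=0$ and $\nu=\kappa(m_*)$. In case (iii) we define $\xi,\nu$ by
\begin{equation}\label{shift}
\nu+m_i\xi=3\kappa_i,\qquad i=1,2,
\end{equation}
and use smooth functions $P$ and $\eta_P\asymp\br y^{-2-\gamma}$ with $P'\in[m_1-1,m_2+1]$ and
\begin{gather}
|y(P'-m_i)-2\kappa_i|\le C\br y^{-\gamma},\qquad|P''|\le C\br y^{-2},\label{I1}\\
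|P''|d(P')^\gamma+|P''|^{1+\gamma}+|P'''|\le\eta_P\le\tfrac12\eta_0,\qquad|\eta_P'|\le\tfrac14\eta_P^{5/4},\label{I2}\\
\mp\big[\lambda(P')-\lambda_*+D(P')P''\big]\ge2\eta_P/\eta_0 .\label{I3}
\end{gather}
Lemma \ref{lem:inner} provides two upper functions, $P_1$ on $\{y\ge-Y\}$ and $P_2$ on $\{y\le Y\}$. It also provides one lower function on $\R$, with $i=1$ for $y\ge0$ and $i=2$ for $y<0$. For the lower barrier in case (iii), $\Lambda_i$ may jump at $y=0$. For this barrier we therefore multiply the terms $\tau f(z)$ and $1/(\Lambda_i\tau)$ in \eqref{F} by a fixed smooth function of $y$ that vanishes near $0$ and equals $1$ for $|y|\ge1$.

\begin{lem}\label{lem:barrier}
Choose $A$ large, and then $\tau_0$ large. With the lower sign, \eqref{F} satisfies the hypotheses of Lemma \ref{lem:lower}. With the upper sign, \eqref{F} gives one barrier in case (ii), and two in case (iii), that satisfy the hypotheses of Lemma \ref{lem:upper}.
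\end{lem}

\begin{proof}
Constants may now depend on $f,P,\eta_0$, but not on $A$ or $\tau_0$. Let $\iota=0$ in case (ii) and $\iota=1$ in case (iii). Put
$$
r:=\big(\hat z^2+\tau^{-1}+\iota\br y^{-2}\big)^{1/2},\qquad\omega:=\tau^{-\gamma}r^{2-\gamma}.
$$
Since $\tau^{-1/2}\le r\le2$ and $\hat z\le\br y/\tau$, we have
\begin{equation}\label{omega}
r^\gamma/\tau+|P''|\hat z^\gamma\le C\omega,\qquad\tau^{-1-\gamma/2}\le\omega\le C\tau^{-\gamma}.
\end{equation}
The cutoff acts only where $|y|\le1$. There it changes $F$, $k$ and the derivatives in \eqref{B1} and \eqref{B3} by $O(1/\tau)$, while $\omega\asymp\tau^{-\gamma}$. So it changes $\mathcal E$ and $\mathcal R$ by $O(\omega)$, and we may ignore it when estimating them.

\emph{Conditions \eqref{B1} and \eqref{B2}.} We have $m=P'-f'$, $F_{xx}=P''-f''/\tau$ and $k_x=P'''$. Also
$$
F_{x\tau}=\frac{zf''-\xi F_{xx}}{\tau}=O(r/\tau),\qquad k_\tau=-\frac{\xi P'''}{\tau}+\frac1{\Lambda_i\tau^2}=O(r/\tau).
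$$
Since $d(m)^\gamma\le d(P')^\gamma+C\hat z^\gamma$ and $|P'-m_i|\le C\iota/\br y$, the bounds \eqref{outer}, \eqref{I2} and \eqref{omega} give
$$
\mathcal E\le\eta:=\eta_P+C_1\omega
$$
for some $C_1\ge1$. Clearly $\tau^{-2}\le\eta\le\eta_0$ for large $\tau$. Differentiating $\omega$, and using $\eta\ge c(\tau^{-3/2}+\iota\br y^{-3})$, we get
$$
|\omega_x|+|\omega_\tau|\le C\omega\big(\tau^{-1/2}+\iota\br y^{-1}\big)\le C\omega\eta^{1/3}\le C\omega^{1/12}\eta^{5/4}.
$$
Together with \eqref{I2}, this proves \eqref{B2} for large $\tau_0$.

\emph{Condition \eqref{B3}.} We have $\nu+\xi m=(1+2\iota)\kappa_i+O(r)$. Therefore
$$
F_\tau=\lambda_*+zf'-f-\frac{(1+2\iota)\kappa_i}\tau\pm\frac{A\gamma}2\tau^{-1-\gamma/2}+O(\omega).
$$
The function $\lambda''$ is $\gamma$-H\"older and $|(P'-m_i)f'|\le C/\tau$. Hence
$$
\lambda(m)=\lambda(P')+\lambda(m_i-f')-\lambda_*-\Lambda_i(P'-m_i)f'+O(r^\gamma/\tau).
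$$
By \eqref{outer} and \eqref{I1}, $\Lambda_i(P'-m_i)f'=2\iota\kappa_i/\tau+O(r^\gamma/\tau)$. Finally, $D$ is $\gamma$-H\"older and $D(m_i)=\kappa_i\Lambda_i$, so
$$
D(m)k=D(P')P''-\kappa_i/\tau+O(\omega).
$$
The three multiples of $\kappa_i/\tau$ cancel in $\mathcal R$, and we are left with
\begin{align*}
\mathcal R={}&\big[zf'-f-\lambda(m_i-f')+\lambda_*\big]-\big[\lambda(P')-\lambda_*+D(P')P''\big]\\
&\pm\tfrac12A\gamma\,\tau^{-1-\gamma/2}+O(\omega).
\end{align*}
By \eqref{outer} and \eqref{I3},
$$
\pm\mathcal R-\eta/\eta_0\ge c\,r^{2+\gamma}+\big(\tfrac12A\gamma-1\big)\tau^{-1-\gamma/2}-C\omega .
$$
Since $\omega=(\tau^{-1/2})^{2\gamma}r^{2-\gamma}$, Young's inequality makes the right-hand side nonnegative for large $A$.

\emph{The remaining hypotheses.} Consider the lower barrier, for large $\tau$. If $|x|\le\rho\tau$ then $|z|\le2\rho\le1$. If $|x|=\rho\tau$ then also $|z|\ge\rho/2$, and \eqref{Blarge} together with $|P(y)|\le\max_i|m_i|\,|y|$ gives $F\le-(C_0+1)\tau$. The function $F$ is concave in $x$ because $P$ is concave and $f$ is convex. The cutoff does not affect this for large $\tau$, since $P''<0$ on $[-1,1]$.

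In case (ii) the upper barrier is defined for all $x$. In case (iii) the two upper barriers satisfy $F_1-F_2=P_1-P_2+O(1/\tau)$ on $|y|\le Y$. The gluing condition then follows from \eqref{gap}.
\end{proof}

\begin{proof}[\textbf{Completion of the proof of Theorem \ref{thm:main}}]
The lower bounds come from Lemma \ref{lem:lower} and so apply to $\CE_0$. The upper bounds come from Lemma \ref{lem:upper} and so apply to $\CE$. In each construction $K$ is chosen to contain the slopes involved, and $\tau_0$ is taken large.

(i) Let $m_*$ be a minimizer. With $k=0$ and $\eta=\tau^{-2}$, the function
\begin{equation}\label{linear}
F=\lambda_*\tau+m_*x-1/(\eta_0\tau)
\end{equation}
is an upper barrier, whatever $\mathcal M$ is. For the lower bound take $\rho=1$, $R:=\lambda_*+C_0+1$, $k=0$, $\eta=2R\tau^{-1/2}$ and
$$
F=\lambda_*\tau-R\sqrt{\tau+x^2}-4R\sqrt\tau/\eta_0 .
$$
Then $|F_x|\le R$ and $|F_{xx}|+|F_{x\tau}|\le\eta$. Also $\mathcal R\le-\eta/\eta_0$, because $\lambda\ge\lambda_*$. So Lemma \ref{lem:lower} applies.

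(ii) Both barriers of Lemma \ref{lem:barrier} satisfy $F(T,\Phi_0)=\lambda_*T-\kappa(m_*)\log T+O(1)$. The $x$-derivative of the lower one is \eqref{reservation}.

(iii) At the point $(T,\Phi_0)$ we have $y=\Phi_0-\xi\log T$ and $Tf(z)=O(y^2/T)\to0$. By \eqref{I1}, $P(y)=m_iy+2\kappa_i\log\br y+O(1)$. By \eqref{shift}, the lower barrier and the upper barrier with the same index $i$ therefore satisfy
$$
F(T,\Phi_0)=\lambda_*T-3\kappa_i\log T+2\kappa_i\log\br{\Phi_0-\xi\log T}+O(1),
$$
where $i=1$ if $y\ge0$ and $i=2$ if $y<0$. Now $\xi=3(\kappa_2-\kappa_1)/(m_2-m_1)$. If $\kappa_1=\kappa_2$, then $\xi=0$. Otherwise $|y|\asymp\log T$, and the sign of $y$ selects the index with $\kappa_i=\bar\kappa$. This proves (iii). In (ii) and (iii), the claim about the strategy is part of Lemma \ref{lem:lower}.

(iv) Suppose first that some minimizer $m_*$ is degenerate. Then $\lambda(m)-\lambda_*\le C|m-m_*|^{2+\gamma}$ on $K=[m_*-1,m_*+1]$. Take $\mathcal M=\{m_*\}$, $0<\theta\le\gamma/4$ and
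$$
F=\lambda_*\tau+m_*x-\tau^\theta\br y,\qquad y:=x/\sqrt\tau,\qquad k=F_{xx}.
$$
Then $|m-m_*|\le\tau^{\theta-1/2}$ and $\mathcal E\le\eta:=C\tau^{\theta-1-\gamma/4}$. Since $\min_KD>0$, for small $\theta$ and large $\tau$ we have
$$
\mathcal R\ge\tau^{\theta-1}\Big(\frac{y^2}{2\br y}+\frac{D(m)}{\br y^3}-\theta\br y\Big)-C\tau^{(\theta-1/2)(2+\gamma)}\ge c\,\tau^{\theta-1}.
$$
So $F$ is an upper barrier, and $\CE(T)\le\lambda_*T-T^\theta+O(1)$.

Otherwise there are three minimizers $m_1<m_0<m_2$. Take $\mathcal M=\{m_0\}$, and let $F_1,F_2$ be the barriers \eqref{linear} with slopes $m_1,m_2$. On $\{|x|\le\tau^{1/3}\}$ define
$$
F_0=\lambda_*\tau+m_0x-\varepsilon^2\tau^{1/3}-\varepsilon x^2\tau^{-2/3},\qquad k=-2\varepsilon\tau^{-2/3}.
$$
Then $|m-m_0|\le2\varepsilon\tau^{-1/3}$ and $\mathcal E\le\eta:=C\tau^{-(2+\gamma)/3}$. Moreover, $\mathcal R\ge(2\varepsilon D(m)-C\varepsilon^2)\tau^{-2/3}$. For small $\varepsilon$, $F_0$ is thus an upper barrier. On $|x|=\tau^{1/3}$ it satisfies $F_0-\min(F_1,F_2)\ge c\tau^{1/3}>\eta^{-1/4}$. Lemma \ref{lem:upper} gives $\CE(T)\le\lambda_*T-\varepsilon^2T^{1/3}+O(1)$. In both situations (iv) follows with any smaller exponent.
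\end{proof}

\section{Auxiliary Results}\label{sec:3}

We write $\pi(g)$ for $\int g\pi$. The first lemma is a standard estimate for the Poisson equation on the line.

\begin{lem}\label{lem:poisson}
Let $\tilde b$ be continuous and satisfy \eqref{A1}, and let $\tilde\pi$ be the probability density proportional to $\exp(2\int_0^s\tilde b)$. Let $g$ be continuous with $|g|\le\br s^n$. Then there is exactly one pair of a constant $a$ and a function $h$ of polynomial growth such that $\frac12h'+\tilde bh=a-g$. It is given by
$$
a=\tilde\pi(g),\qquad h(s)=\frac2{\tilde\pi(s)}\int_s^\infty(g-a)\tilde\pi=-\frac2{\tilde\pi(s)}\int_{-\infty}^s(g-a)\tilde\pi .
$$
Moreover, $|a|+|h(s)|\le C\br s^n$, where $C$ depends only on $n$ and the constants in \eqref{A1}.
\end{lem}

\begin{proof}
The equation says that $(\tilde\pi h)'=2(a-g)\tilde\pi$. Since $\tilde\pi$ has Gaussian tails, this gives uniqueness and the formulas. The bound follows from $\tilde\pi(y)\le Ce^{-|y-s|}\tilde\pi(s)$, which holds by \eqref{A1} for $0\le s\le y$ and for $y\le s\le0$.
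\end{proof}

\begin{lem}\label{lem:ground}
The infimum in \eqref{lambda} is attained exactly at the normalized multiples of a positive $C^2$ solution $\psi$ of $L\psi=(H(m-s)-\lambda(m))\psi$. We have $\lambda(m)\ge|m|-C$. Let $u=-\log\psi$, with $u(0,m)=0$. The following hold uniformly for $m,m'$ in a compact interval.
\begin{enumerate}[(a)]
\item $u_s=O_*(1)$, and $su_s>0$ for large $|s|$. In particular, $b_m=b-u_s$ satisfies \eqref{A1}.
\item $v=\partial_mu$ exists and \eqref{cell} holds. The function $v_s=\partial_mu_s$ is negative, $v_s=O_*(1)$, and $v_s(\cdot,m')-v_s(\cdot,m)=O_*(|m'-m|^\gamma)$.
\item $D>0$, the functions $D$ and $\lambda''$ are $\gamma$-H\"older, and
\begin{equation}\label{second}
\lambda''(m)=\int_\R H'(m-s)\,\partial_s\pi_m(s)\,ds-2D(m).
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
We have $H\ge0$ and $H(y)\ge|y|-\max(G(1),G(-1))$. So a minimizing sequence is bounded in $H^1_{\rm loc}$, the measures $g^2\varrho\,ds$ are tight, and the infimum is attained. If $g$ attains it, so does $|g|$, which then solves the Euler--Lagrange equation. By uniqueness for this linear equation, $g$ has no zero. Two independent minimizing functions would have a combination with a zero, so $\psi$ is unique.

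For compactly supported $g$ we have $\int(1+2sb)g^2\varrho=-2\int sgg'\varrho$. By \eqref{A1} and truncation, it follows that for all $g$,
\begin{equation}\label{hardy}
\int s^2g^2\varrho\le C\int(g^2+g'^2)\varrho .
\end{equation}
For a normalized minimizing $g$ this gives
$$
\lambda(m)\ge\frac12\int g'^2\varrho+|m|-\Big(\int s^2g^2\varrho\Big)^{1/2}-C\ge|m|-C .
$$
A constant test function shows that $\lambda$ is locally bounded.

(a) The function $p:=u_s$ solves $p'=p^2-2bp-2(H-\lambda)$, which is the first equation in \eqref{cell}. Given $s_0$, there is $M=C\br{s_0}^N>2$ such that $p'\ge p^2/2$ at all points of $[s_0-1,s_0+1]$ where $|p|\ge M$. If $|p(s_0)|\ge M$, then $p$ would explode in this interval. Hence $p=O_*(1)$.

Next, choose $R$ such that $H(m-s)>\lambda(m)$ for $|s|\ge R$. Then $\varrho\psi_s$ is strictly increasing on $[R,\infty)$. If $\psi_s\ge0$ at some point there, then eventually $\psi_s\ge c/\varrho$, which contradicts $\int\psi_s^2\varrho<\infty$. So $p>0$ on $[R,\infty)$. The negative half-line is symmetric.

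(b) Let $\varepsilon:=m'-m$, and let $\Delta$ denote the increment from $m$ to $m'$. Subtracting the two equations for $p$ gives
$$
\tfrac12(\Delta p)'+\tfrac12(b_m+b_{m'})\Delta p=\Delta\lambda-\Delta H .
$$
By Lemma \ref{lem:poisson}, $\Delta p=O_*(|\varepsilon|)$. The same equation can be written as
$$
\tfrac12(\Delta p)'+b_m\Delta p=\Delta\lambda-\Delta H+\tfrac12(\Delta p)^2=\Delta\lambda-\varepsilon H'(m-s)+O_*(|\varepsilon|^{1+\gamma}).
$$
Let $(a_m,h_m)$ be the solution in Lemma \ref{lem:poisson} for $\tilde b=b_m$ and $g=H'(m-\cdot)$. Then
$$
\Delta\lambda=\varepsilon a_m+O(|\varepsilon|^{1+\gamma}),\qquad\Delta p=\varepsilon h_m+O_*(|\varepsilon|^{1+\gamma}).
$$
So $\lambda'(m)=a_m$ and $v_s=h_m$. Exchanging $m$ and $m'$ shows that $\Delta h=O_*(|\varepsilon|^\gamma)$. The function $H'(m-\cdot)$ is nonincreasing and not constant, so the formula for $h_m$ gives $h_m<0$.

(c) The claims about $D$ follow from (b) and from
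\begin{equation}\label{dpi}
\partial_m\pi_m=-2\big(v-\pi_m(v)\big)\pi_m .
\end{equation}
Subtracting the equations for $h_m$ and $h_{m'}$, and integrating against $\pi_m$, gives
$$
\Delta\lambda'=\pi_m(\Delta H')-\pi_m(h_{m'}\Delta p).
$$
The last integral equals $2\varepsilon D(m)+O(|\varepsilon|^{1+\gamma})$. The convolution $x\mapsto\int H'(x-s)\pi_m(s)ds$ has the locally $\gamma$-H\"older derivative $\int H'(x-s)\partial_s\pi_m(s)ds$. Hence $\Delta\lambda'$ equals $\varepsilon$ times the right-hand side of \eqref{second}, up to $O(|\varepsilon|^{1+\gamma})$. This proves \eqref{second}. Exchanging $m$ and $m'$ gives the H\"older bound for $\lambda''$.
\end{proof}

The next two lemmas supply the functions $f$ and $P$ in \eqref{F}.

\begin{lem}\label{lem:outer}
Let $m_i$ be a nondegenerate minimizer and $\Lambda:=\lambda''(m_i)$. In both parts let $f(0)=0$.
\begin{enumerate}[(a)]
\item For large $B$, the function with $f'(z)=\frac z\Lambda(1+B|z|^\gamma)^{-1/\gamma}$ satisfies \eqref{outer} on $\R$ with the upper sign.
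\item There is $\rho\in(0,\frac12]$ such that, for all large $B$, the function with $f'(z)=\frac z\Lambda+Bz|z|^\gamma$ satisfies \eqref{outer} with the lower sign. This holds on $[0,2\rho]$ if $m_i$ is the smallest minimizer, and on $[-2\rho,0]$ if it is the largest.
\end{enumerate}
\end{lem}

\begin{proof}
The first line of \eqref{outer} follows by differentiation. For the second line we treat $z\ge0$, the other side being symmetric. Put $e:=f'(z)$ and $\ell(e):=\lambda(m_i-e)-\lambda_*$. For $e\le1$ we have $|\ell(e)-\frac\Lambda2e^2|\le Ce^{2+\gamma}$, where $C$ does not depend on $B$.

(a) For large $B$ we have $e\le1$. Also $z=\Lambda e(1+Bz^\gamma)^{1/\gamma}\ge\Lambda e\,(1+B(\Lambda e)^\gamma)$. Regarding $z$ as a function of $e$, we get
$$
zf'-f=\int_0^ez\,de\ge\frac\Lambda2e^2+\frac{B\Lambda^{1+\gamma}}3e^{2+\gamma}\ge\ell(e)+e^{2+\gamma}
$$
for large $B$. Since $e\ge c\hat z$, this proves (a).

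(b) Put $e_1:=Bz^{1+\gamma}$. Then
$$
\frac\Lambda2e^2-(zf'-f)=\frac{ze_1}{2+\gamma}+\frac\Lambda2e_1^2\ge\frac\Lambda3ee_1,\qquad e^{1+\gamma}\le\Big(\frac CB+2e^\gamma\Big)e_1 .
$$
So there is $e_0>0$ such that, for all large $B$ and all $e\le e_0$,
$$
\ell(e)-(zf'-f)\ge\tfrac14\Lambda ee_1\ge\tfrac14Bz^{2+\gamma}.
$$
Since $m_i$ is the smallest minimizer and $\lambda(m)\ge|m|-C$, there is $c_0\in(0,1]$ with $\ell(e)\ge c_0e$ for $e\ge e_0$. Take $\rho\le c_0/4$. For $e\ge e_0$ and $z\le2\rho$ we then have $\ell(e)-(zf'-f)\ge(c_0-2\rho)e\ge c_0e_0/2$.
\end{proof}

\begin{lem}\label{lem:inner}
Assume case (iii), and let $\eta_0>0$.
\begin{enumerate}[(a)]
\item For some $Y>0$ there are $P_1$ on $[-Y,\infty)$ and $P_2$ on $(-\infty,Y]$ that satisfy \eqref{I1}--\eqref{I3} with the upper sign, for $i=1$ and $i=2$ respectively. Moreover,
\begin{equation}\label{gap}
\begin{aligned}
P_1-P_2&\ge\eta_{P_1}^{-1/4}+1&&\text{at }y=-Y,\\
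P_2-P_1&\ge\eta_{P_2}^{-1/4}+1&&\text{at }y=Y.
\end{aligned}
\end{equation}
\item There is $P$ on $\R$, with $P(0)=0$, $P'\in(m_1,m_2)$ and $P''<0$, that satisfies \eqref{I1}--\eqref{I3} with the lower sign. Here $i=1$ for $y\ge0$ and $i=2$ for $y<0$.
\end{enumerate}
In both parts the functions are smooth, $P'\in[m_1-1,m_2+1]$ and $\eta_P\asymp\br y^{-2-\gamma}$.
\end{lem}

\begin{proof}
(a) For $t\ge Y$ let $g_i(t):=2\kappa_i\log t+Mt^{-\gamma}$, and set
$$
P_1(y):=m_1y+g_1(2Y+y),\qquad P_2(y):=m_2y+g_2(2Y-y).
$$
Once $Y$ is large in terms of $M$, we have $|g_i^{(j)}(t)|\le Ct^{-j}$ for $j=1,2,3$, where $C$ does not depend on $M$ or $Y$. So \eqref{I2} holds for large $Y$ with $\eta_{P_i}:=C_2t^{-2-\gamma}$. Here $t$ is the argument of $g_i$, and $C_2\ge1$ does not depend on $M$ or $Y$. Using $D(m_i)=\kappa_i\Lambda_i$, we find
\begin{align*}
\lambda(P_i')-\lambda_*+D(P_i')P_i''&\le\Lambda_i\big(\tfrac12g_i'^2+\kappa_ig_i''\big)+Ct^{-2-\gamma}\\
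&=\big(-D(m_i)\gamma(1-\gamma)M+\tfrac12\Lambda_i\gamma^2M^2t^{-\gamma}+C\big)t^{-2-\gamma}.
\end{align*}
Choosing $M$ large, and then $Y$ large, gives \eqref{I3}. Condition \eqref{I1} is immediate. In \eqref{gap} the left-hand sides are $(m_2-m_1)Y+O(\log Y)$, and the right-hand sides are at most $Y^{3/4}+1$.

(b) Fix a smooth function $q$ on $[m_1,m_2]$ that is positive in the interior and equals $|m-m_i|/\sqrt{2\kappa_i}$ near $m_i$. Then
\begin{equation}\label{q}
\lambda-\lambda_*=Dq^2+O(q^{2+\gamma})\qquad\text{on }[m_1,m_2].
\end{equation}
For large $M$ put $h:=q^2/(1+Mq^\gamma)$, and solve
$$
P''=-h(P'),\qquad P(0)=0,\qquad P'(0)=\tfrac12(m_1+m_2).
$$
Then $P'$ decreases from $m_2$ to $m_1$. As $y\to\infty$, the difference $e:=P'-m_1$ satisfies $(1/e)'=\frac1{2\kappa_1}+O(e^\gamma)$. Hence $1/e=\frac y{2\kappa_1}+O(y^{1-\gamma})$. The same argument applies as $y\to-\infty$, and \eqref{I1} follows.

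From now on constants do not depend on $M$, and $h,q$ are evaluated at $P'$. We have $|h'|\le Ch/q$, $h\le q^2$ and $d\le Cq$. So the left-hand side of the first inequality in \eqref{I2} is at most $\eta_P:=C_2hq^\gamma$ for a suitable $C_2$, and $\eta_P\le C/M$. Since $(h/q)^3\le hq\le C\eta_P$, we also have $|\eta_P'|\le C\eta_Ph/q\le C\eta_P^{4/3}$. This gives \eqref{I2} for large $M$.

By \eqref{q} and the identity $q^2-h=Mhq^\gamma$,
$$
\lambda-\lambda_*-Dh\ge hq^\gamma\big(DM-C-CMq^\gamma\big).
$$
For a small fixed $q_0$ and large $M$, the right-hand side is at least $cMhq^\gamma$ where $q\le q_0$. Where $q\ge q_0$, we have $\lambda-\lambda_*\ge c$, $h\le C/M$ and $Mhq^\gamma\le C$. So $\lambda-\lambda_*-Dh\ge cMhq^\gamma$ there as well. This gives \eqref{I3} for large $M$.
\end{proof}

It remains to treat the examples.

\begin{proof}[Proof of Proposition \ref{prop:ex}]
For the drifts in (a) and (c), the function $U:=\frac12(b^2+b')$ is locally absolutely continuous. The first equation in \eqref{cell} becomes
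\begin{equation}\label{schr}
\tfrac12(b_m'+b_m^2)=U(s)+H(m-s)-\lambda(m).
\end{equation}
Differentiate in $s$ and integrate against $\pi_m$. The left-hand side gives $\frac12\int(b_m'\pi_m)'=0$. Hence $\lambda'(m)=\pi_m(H'(m-\cdot))=\pi_m(U')$, and by \eqref{dpi},
\begin{equation}\label{cov}
\lambda''(m)=-2\int U'\,\big(v-\pi_m(v)\big)\,\pi_m .
\end{equation}

(a) Here $U'(s)=s-\mu$, and $v$ is strictly decreasing in $s$. So $\lambda''>0$ everywhere. If $G$ is even, then $\lambda$ is symmetric about $\mu$.

(b) Let $\delta\le1$. A constant test function gives $\lambda(m)\le C\delta\br m^2$. At a minimizer $m$ we thus have $\lambda(m)\le C\delta$, so the normalized eigenfunction $g$ satisfies $\int(g'^2+(m-s)^2g^2)\varrho\le C$. By \eqref{hardy}, all minimizers lie in an interval $K$ that does not depend on $\delta$. For $m\in K$, the constants in the proof of Lemma \ref{lem:ground}(a) do not depend on $\delta$ either. Lemma \ref{lem:poisson} then gives $v_s=O_*(\delta)$. By \eqref{second}, $\lambda''=\delta-2D\ge\delta-C\delta^2>0$ on $K$ for small $\delta$.

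(c) Now $U(s)=\frac12(\alpha^2|s|^{2\beta}-\alpha\beta|s|^{\beta-1})$. Its minimizers are $\pm s_*$, where $s_*^{\beta+1}=\frac{\beta-1}{2\alpha}$, and $U''(s_*)>0$. After multiplying the test functions in \eqref{lambda} by $\sqrt\varrho$, we see that $\lambda(m)$ is the lowest eigenvalue of $-\frac12\partial_s^2+U+\frac\delta2(s-m)^2$, with eigenfunction $\sqrt{\pi_m}$. Comparison with the harmonic oscillator gives
$$
\lambda(m)\ge\tfrac12\sqrt\delta+\pi_m(U),\qquad\tfrac12\delta\,\pi_m\big((s-m)^2\big)\le\lambda(m)-\min U .
$$
A Gaussian test function gives $\lambda(m)\le\frac12\sqrt\delta+U(m)+o(1)$ as $\delta\to\infty$, locally uniformly in $m$. At minimizers of $\lambda$ we therefore have $\pi_m(U)\to\min U$ and $\pi_m((s-m)^2)\to0$. So these minimizers approach $\{-s_*,s_*\}$. Since $\lambda$ is even, it suffices to show that $\lambda''\to U''$ uniformly on $[s_*/2,2s_*]$.

For $m$ in this interval put $\varepsilon:=\delta^{-1/4}$ and $\tilde b(y):=\varepsilon b_m(m+\varepsilon y)$. We now use $O_*$ for the variable $y$, uniformly in $\delta\ge1$. By \eqref{schr} and $\lambda(m)=\frac12\sqrt\delta+O(1)$,
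$$
\tilde b'+\tilde b^2=y^2-1+O_*(\varepsilon^2)\qquad\text{and}\qquad\tilde b'+\tilde b^2\ge y^2-C .
$$
The explosion argument of Lemma \ref{lem:ground}(a), applied to $-\tilde b$, gives $\tilde b=O_*(1)$. For large $y$ we have $\tilde b'\ge y^2/4$ whenever $|\tilde b|\le y/2$. If $\tilde b(y)\ge-y/2$ at some large $y$, then $\tilde b$ would eventually stay positive, which contradicts the integrability of $\pi_m$. The same reasoning applies for negative $y$. Thus $\tilde b$ satisfies \eqref{A1} uniformly in $\delta$.

We apply Lemma \ref{lem:poisson} twice. The function $h=\tilde b+y$ solves $\frac12h'+\frac12(\tilde b-y)h=O_*(\varepsilon^2)$, so $\tilde b=-y+O_*(\varepsilon^2)$. By \eqref{cell}, the function $h=1+\varepsilon^2v_s(m+\varepsilon y,m)$ solves $\frac12h'+\tilde bh=\mathrm{const}+y+\tilde b$, so it is $O_*(\varepsilon^2)$. It follows that the rescaled density $\tilde\pi(y)=\varepsilon\pi_m(m+\varepsilon y)$ converges to the $N(0,\frac12)$ density, with a uniform Gaussian bound. It also follows that
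$$
\tilde v(y):=\varepsilon\big(v(m+\varepsilon y,m)-\pi_m(v)\big)\to-y,
$$
with a uniform polynomial bound. By \eqref{cov} and dominated convergence,
$$
\lambda''(m)=-2\int\frac{U'(m+\varepsilon y)-U'(m)}\varepsilon\,\tilde v(y)\,\tilde\pi(y)\,dy\longrightarrow U''(m),
$$
uniformly in $m$. The region $|y|\ge s_*/(4\varepsilon)$, which contains the possible integrable singularity of $U'$ at $0$, contributes an exponentially small amount.
\end{proof}

\begin{thebibliography}{99}

\bibitem{APRY}
S. Ahuja, G. Papanicolaou, W. Ren and T.-W. Yang,
{\em Limit order trading with a mean reverting reference price,}
arXiv:1607.00454, (2016).

\bibitem{AC}
R. Almgren and N. Chriss,
{\em Optimal execution of portfolio transactions,}
Journal of Risk, {\bf 3,} 5--39, (2001).

\bibitem{BCE}
E. Bayraktar, T. Cay\'e and I. Ekren,
{\em Asymptotics for small nonlinear price impact: a PDE approach to the multidimensional case,}
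Mathematical Finance, {\bf 31,} 36--108, (2021).

\bibitem{BDG}
P. Bergault, F. Drissi and O. Gu\'eant,
{\em Multi-asset optimal execution and statistical arbitrage strategies under Ornstein--Uhlenbeck dynamics,}
arXiv:2103.13773, (2021).

\bibitem{Br}
M. Bramson,
{\em Maximal displacement of branching Brownian motion,}
Communications on Pure and Applied Mathematics, {\bf 31,} 531--581, (1978).

\bibitem{CHM}
T. Cay\'e, M. Herdegen and J. Muhle-Karbe,
{\em Trading with small nonlinear price impact,}
Annals of Applied Probability, {\bf 30,} 706--746, (2020).

\bibitem{D25}
Y. Dolinsky,
{\em Exponential hedging for the Ornstein--Uhlenbeck process in the presence of linear price impact,}
arXiv:2509.25472, (2025).

\bibitem{D26}
Y. Dolinsky,
{\em Long-horizon investment with delayed information in a mean-reverting market,}
arXiv:2610.21447, (2026).

\bibitem{Ev}
L. C. Evans,
{\em The perturbed test function method for viscosity solutions of nonlinear PDE,}
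Proceedings of the Royal Society of Edinburgh A, {\bf 111,} 359--375, (1989).

\bibitem{FS}
W. H. Fleming and S.-J. Sheu,
{\em Optimal long term growth rate of expected utility of wealth,}
Annals of Applied Probability, {\bf 9,} 871--903, (1999).

\bibitem{GNR}
P. Guasoni, L. Nagy and M. R\'asonyi,
{\em Young, timid, and risk takers,}
Mathematical Finance, {\bf 31,} 1332--1356, (2021).

\bibitem{GR}
P. Guasoni and M. R\'asonyi,
{\em Hedging, arbitrage and optimality with superlinear frictions,}
Annals of Applied Probability, {\bf 25,} 2066--2095, (2015).

\bibitem{HNRR}
F. Hamel, J. Nolen, J.-M. Roquejoffre and L. Ryzhik,
{\em A short proof of the logarithmic Bramson correction in Fisher--KPP equations,}
Networks and Heterogeneous Media, {\bf 8,} 275--289, (2013).

\bibitem{HS}
G. M. Henkin and A. A. Shananin,
{\em Asymptotic behavior of solutions of the Cauchy problem for Burgers type equations,}
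Journal de Math\'ematiques Pures et Appliqu\'ees, {\bf 83,} 1457--1500, (2004).

\bibitem{HR}
B. Hoffmann and M. R\'asonyi,
{\em Exponential investors with weakly mean-reverting prices,}
arXiv:2610.08631, (2026).

\end{thebibliography}
\end{document}
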